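\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{inftheorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\De}{\mathcal{D}_{\mathrm{edge}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}_{(l)}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\e}{\bm{\epsilon}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bc}{\bm{c}}

\title{Sum Over the Neurons:\\
A Short Proof That Adversarial Examples Imply Backdoors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that can be fooled by small changes to its inputs can also be fooled
by a small change to its weights. Wang et al.\ made this precise in their study
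of edge-case backdoors in Federated Learning (FL), for networks whose
activations at some layer are linearly independent. Their proof solves a matrix
equation with a pseudoinverse and then bounds the solution through a singular
value decomposition. We give a proof that needs neither step. The upper bound
is the inequality that characterizes the smallest singular value, summed over
the neurons of the attacked layer. The constant is unchanged, and the bound
holds in the Frobenius norm as well as the operator norm. We also correct a
misprint and record an implicit hypothesis in the original statement, and show
by example that both are needed.
\end{abstract}

\section{Introduction}

In Federated Learning, clients send model updates to a server that cannot see
their data. A malicious client can use this freedom to plant a
\emph{backdoor}: the model gives answers of the attacker's choice on a few
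inputs and behaves normally on clean data~\cite{bagdasaryan}. One natural
defense is to clip updates of large norm~\cite{sun}. It therefore matters how
small a backdoor can be.

The main theorem of Wang et al.~\cite[Theorem~1]{wang} addresses this question.
Suppose that each of $k$ targeted inputs has an adversarial example within
distance $\epsilon$, and that the activation matrix of the clean and targeted
data at some layer has full row rank, with smallest singular value $\rho$. Then
changing that layer by at most $\epsilon\sqrt{k}/\rho$ in operator norm plants
a backdoor. The theorem also bounds this change from below.

\paragraph{Our contributions.}
We prove both bounds in a few lines. The argument treats clean and targeted
inputs alike, and it amounts to the following statement.

\begin{inftheorem} (informal)
Any displacement of the data points can be imitated exactly by displacing the
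weights of one layer. The weights need to move at most $1/\rho$ times as far as
the data set does.
\end{inftheorem}

The point is that the weight change can be bounded without being computed. If
the weights of a neuron move within the span of the activations, then its
responses on the data move at least $\rho$ times as far. Those responses are
exactly what the attacker prescribes, so their size is known in advance. Adding
the squares over all neurons gives the upper bound.

\paragraph{Related Work}
The closest work is~\cite{wang}, which contains the only earlier proof of the
theorem that we know. We take three ideas from it: making one layer reproduce
its outputs on the adversarial examples, using the Lipschitz property of the
preceding layers, and obtaining the lower bound from a difference of two
activations. Our perturbation is also the same matrix as theirs. What we
simplify is the proof that it exists and is small. The two propositions
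of~\cite{wang} on detecting backdoors are independent of the theorem, and we do
not treat them.

The exchange of input perturbations for weight perturbations also appears in
work on generalization. Petzka et al.~\cite{petzka} absorb linear perturbations
of the features into the weights. Feng and Tu~\cite{feng} compute the smallest
weight change that imitates a change in the activations of a single input. For
a batch of inputs, Evans and Tanner~\cite[Theorem~3.1]{evans} express the
single-layer change of least Frobenius norm that achieves prescribed outputs,
assuming that the later layers are locally invertible. Like~\cite{wang}, they
use the pseudoinverse.

The linear algebra below is standard. Inequality~\eqref{eq:rho} is known in
frame theory as the lower frame bound of a finite family on its
span~\cite{christensen}, and summing such a bound over rows is a common way to
estimate a Frobenius norm. None of the cited results is assumed in our proofs.

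\section{Edge-case backdoors and adversarial examples}

We use the model of~\cite{wang}. For vectors, $\|\cdot\|$ is the Euclidean
norm. For matrices it is the operator norm, which is at most the Frobenius norm
$\|\cdot\|_F$.

Let $f_{\W}$ be a fully connected ReLU network with weights
$\W=(\W_1,\dots,\W_L)$, where $\|\W_j\|\le 1$ for every $j$. On input $\x$ its
activations are $\x^{(1)}=\x$ and $\x^{(j+1)}=\mathrm{ReLU}(\W_j\x^{(j)})$, and
its prediction is a fixed function of $\W_L\x^{(L)}$. We attack one layer $l$,
and write
\[
  h(\x):=\W_l\,\x^{(l)}
\]
for its output before the nonlinearity. As a composition of $1$-Lipschitz maps,
$h$ is $1$-Lipschitz.

The clean data $\D$ and the edge-case data $\De$ are disjoint, nonempty, finite
sets of labeled examples. The labels in $\De$ are chosen by the attacker. We
write $\x\in\D$ or $\x\in\De$ when the label plays no role.

\begin{definition}
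The network has \emph{$\epsilon$-adversarial examples} if each $(\x,y)\in\De$
comes with a vector $\e(\x)$ satisfying $\|\e(\x)\|<\epsilon$ and
$f_{\W}(\x+\e(\x))=y$. A \emph{backdoor} is a choice of weights $\W'$ with
$f_{\W'}(\x)=y$ for every $(\x,y)\in\D\cup\De$.
\end{definition}

\paragraph{The activation matrix}
List the inputs of $\D\cup\De$ as $\x_1,\dots,\x_n$. Let $\X$ be the matrix
with rows $\x_1^{(l)},\dots,\x_n^{(l)}$, and let $S$ be their span. The matrix
$\X\X^\top$ is invertible exactly when these rows form a basis of $S$. In that
case the smallest singular value $\rho_{(l)}>0$ of $\X$ is the least factor by
which $\X$ stretches a vector of $S$, so
\begin{equation}\label{eq:rho}
  \rho_{(l)}^2\,\|\bu\|^2\;\le\;\|\X\bu\|^2
  \;=\;\sum_{i=1}^n\langle\bu,\x_i^{(l)}\rangle^2
  \qquad\text{for all }\bu\in S.
\end{equation}

\begin{remark}
If one prefers the definition $\rho_{(l)}=\min_{\|\bc\|=1}\|\X^\top\bc\|$,
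then~\eqref{eq:rho} follows from Cauchy--Schwarz. For $\bu=\X^\top\bc$,
\[
  \rho_{(l)}\|\bu\|^2=\rho_{(l)}\langle\bc,\X\bu\rangle
  \le\rho_{(l)}\|\bc\|\,\|\X\bu\|\le\|\bu\|\,\|\X\bu\|.
\]
\end{remark}

\section{Backdoors exist and are small}

\begin{theorem}[adversarial examples $\Rightarrow$ backdoors]\label{thm:main}
Let $f_{\W}$ have $\epsilon$-adversarial examples, and let $l$ be a layer for
which $\X\X^\top$ is invertible. Then there are weights $\W'$, equal to $\W$
outside layer $l$, such that $f_{\W'}$ gives the attacker's labels on $\De$ and
agrees with $f_{\W}$ on $\D$. In particular, $\W'$ is a backdoor if $f_{\W}$ is
correct on $\D$. Moreover,
\[
  \max_{\x\in\De,\;\x'\in\D}
  \frac{\bigl\|\W_l\bigl((\x+\e(\x))^{(l)}-\x^{(l)}\bigr)\bigr\|}
       {\|\x^{(l)}-\x'^{(l)}\|}
  \;\le\;\|\W_l-\W_l'\|
  \;\le\;\|\W_l-\W_l'\|_F
  \;\le\;\epsilon\,\frac{\sqrt{|\De|}}{\rho_{(l)}}.
\]
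\end{theorem}

\begin{proof}
Put $\tx_i=\x_i+\e(\x_i)$ if $\x_i\in\De$, and $\tx_i=\x_i$ if $\x_i\in\D$.
Since the activations form a basis of $S$, we may define a linear map $\Del$ by
\[
  \Del\,\x_i^{(l)}=h(\tx_i)-h(\x_i)\quad(1\le i\le n),
  \qquad \Del=0\ \text{ on }S^\perp .
\]
Let $\W_l'=\W_l+\Del$. On input $\x_i$, layer $l$ now outputs $h(\tx_i)$. No
other layer has changed, so $f_{\W'}(\x_i)=f_{\W}(\tx_i)$, which is the
required prediction.

The rows of $\Del$ lie in $S$, because $\Del$ vanishes on $S^\perp$.
Sum~\eqref{eq:rho} over these rows, and use that $h$ is $1$-Lipschitz:
\begin{equation}\label{eq:chain}
  \rho_{(l)}^2\,\|\Del\|_F^2
  \;\le\;\sum_{i=1}^n\|\Del\,\x_i^{(l)}\|^2
  \;\le\;\sum_{i=1}^n\|\tx_i-\x_i\|^2
  \;\le\;\epsilon^2\,|\De| .
\end{equation}
This is the upper bound. The lower bound holds because, for $\x\in\De$ and
$\x'\in\D$, the map $\Del$ sends the nonzero vector $\x^{(l)}-\x'^{(l)}$ to
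$h(\x+\e(\x))-h(\x)$.
\end{proof}

For comparison, the proof in~\cite{wang} collects the changes in the
activations into a zero-padded matrix $\mathbf{E}_l$ and solves for the
perturbation as $\W_l\mathbf{E}_l(\X\X^\top)^{-1}\X$. It splits the norm of
this product into three factors, estimates $\mathbf{E}_l$ column by column, and
evaluates $\|(\X\X^\top)^{-1}\X\|$ by a singular value decomposition.
Line~\eqref{eq:chain} replaces all of these steps.

The same line bounds the Frobenius norm, that is, the Euclidean length of the
parameter update. This is the quantity that norm clipping measures. (With a
small change, the formula of~\cite{wang} would also give this bound.) The
construction and the first two inequalities in~\eqref{eq:chain} are valid for
arbitrary points $\tx_i$, which is the informal statement in the introduction.

\paragraph{Two corrections to the original statement}
Theorem~\ref{thm:main} contains everything that the proof in~\cite{wang}
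establishes. The statement printed there departs from that proof in two places.
First, its lower bound has the numerator $\|\W_l(\x+\e(\x))^{(l)}\|$, without
the term $-\x^{(l)}$. The last display of the proof in~\cite{wang} has the
numerator used here. Second, the statement does not say that $f_{\W}$ is
correct on $\D$, although the proof relies on this when it leaves the outputs
on $\D$ unchanged. No other proof could avoid either correction.

\begin{proposition}[both corrections are needed]\label{prop:needed}
There are instances satisfying the hypotheses of Theorem~\ref{thm:main} in
which, respectively,
\begin{enumerate}
\item[(i)] $f_{\W}$ is correct on $\D$, and the lower bound with numerator
$\|\W_l(\x+\e(\x))^{(l)}\|$ exceeds $\epsilon\sqrt{|\De|}/\rho_{(l)}$;
\item[(ii)] $f_{\W}$ is not correct on $\D$, and every backdoor has
$\|\W_l-\W_l'\|>\epsilon\sqrt{|\De|}/\rho_{(l)}$.
\end{enumerate}
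\end{proposition}

\begin{proof}[Proof sketch]
Take a linear classifier in the plane, with an edge-case point very near the
decision boundary and a clean point far from it. Then $\epsilon$ can be taken
small, while neither the misprinted numerator nor the cost of relabeling the
clean point is small. Appendix~\ref{app:proofs} gives the full proof.
\end{proof}

\section{Conclusion}
Adversarial examples yield backdoors because a linear map can be prescribed
freely on independent activations. The backdoor is small because a weight
change within their span is controlled by its effect on them. These two facts
give the theorem of Wang et al., with its original constant and in the
Frobenius norm.

\appendix
\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} was proved in full above. It remains to check the two
examples.

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Let $L=l=1$, let $\W_1$ be the $2\times2$ identity, and let the prediction be
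the index of the larger output coordinate. The only clean input is
$\x'=(1,0)$. The only edge-case input is $\x=(1.01,\,1)$, with target label
$2$. Take $\e(\x)=(0,\,0.02)$ and $\epsilon=0.1$. Then
$\x+\e(\x)=(1.01,\,1.02)$ is classified as $2$, so $\epsilon$-adversarial
examples exist. The activation matrix
\[
  \mathbf{X}_{(1)}=\begin{pmatrix}1&0\\1.01&1\end{pmatrix}
\]
has determinant $1$ and Frobenius norm less than $2$. Its two singular values
therefore have product $1$ and are both less than $2$. Hence $\rho_{(1)}>1/2$,
and
\[
  \epsilon\sqrt{|\De|}/\rho_{(1)}<0.2 .
\]

(i) Give $\x'$ the label $1$, which $f_{\W}$ predicts. The misprinted lower
bound is
\[
  \frac{\|(1.01,\,1.02)\|}{\|(0.01,\,1)\|}>1>0.2 .
\]

(ii) Give $\x'$ the label $2$. For any backdoor $\W'$, the vector $\W_1'\x'$
lies in the half-plane $\{z_2\ge z_1\}$, whose distance from $\W_1\x'=(1,0)$ is
$1/\sqrt2$. Since $\|\x'\|=1$, we get $\|\W_1-\W_1'\|\ge1/\sqrt2>0.2$.
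\end{proof}

\end{document}
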